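\documentclass[10pt,english,aps,notitlepage,nofootinbib]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{babel}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\def\E{\mathbb{E}}
\def\one{\mathbf{1}}
\def\G{\mathcal{G}}
\def\xl{x_{\mathrm{loc}}}
\def\xo{x_{\mathrm{opt}}}
\def\coreHD{\textsc{corehd}}
\def\WN{\textsc{weak-neighbor}}
\def\LAY{\textsc{layers}}

\begin{document}

\title{Optimal Local Algorithms to Destroy the $k$-Core in Random $d$-Regular Networks\\ for Large $d$ and $k$ Proportional to $\ln d$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the removal of as few nodes as possible from a random $d$-regular graph so that no $k$-core remains. The number of nodes tends to infinity first, and then $d\to\infty$ with $k/\ln d\to c\in(0,\infty)$. We determine, to leading order, the largest fraction of nodes that a local algorithm of any bounded radius can leave in place. It equals $\xl(c)\ln d/d$, where $\xl$ is given by a variational formula over two functions, and a linear-time algorithm comes arbitrarily close to it. Setting one of the two functions to a constant gives the true optimum $\xo(c)\ln d/d$. The ratio $\xl/\xo$ is below one for every $c$. It tends to $1/2$ as $c\to0$ and to $1$ as $c\to\infty$. The constant of the \coreHD\ algorithm is only $c$. The method also gives a general criterion: sets of density of order $\ln d/d$, with prescribed numbers of neighbors in each other, can be produced locally if and only if an associated weighted graph has an empty core.
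\end{abstract}

\maketitle

\section{Introduction}

Many cascades on networks follow a threshold rule: a node fails, or adopts an opinion, once enough of its neighbors have done so. Whoever wants to start such a cascade, or to judge how exposed a network is, needs to know how many seeds it takes and how to find them. The methods used on large networks judge a node by its surroundings. One would like to know how much is lost by this restriction, and which method of this kind is the best.

The $k$-core of a graph is what survives when nodes with fewer than $k$ neighbors are trimmed away one after another. We call a set of nodes \emph{$k$-free} if the subgraph it induces has an empty $k$-core. Equivalently, the set has a \emph{peeling order}, in which each node has fewer than $k$ later neighbors. On a $d$-regular graph with activation threshold $d-k+1$, a set of seeds $\mathcal D$ activates every node exactly when its complement is $k$-free. Such a set $\mathcal D$ is called \emph{contagious}, and we say that the nodes outside it are \emph{spared}.

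For random regular graphs, Guggiola and Semerjian~\cite{GS} predicted the size of the minimal contagious set by the cavity method. On the algorithmic side, \coreHD~\cite{ZZZ} repeatedly removes a node of largest degree from the current core. Schmidt, Pfister and Zdeborov\'a~\cite{SPZ} analyzed this rule by differential equations. They also observed that their \WN\ rule, which consults the nearest neighbors, does better, and that neither rule reaches the predicted optimum in general. They asked for the best strategy that uses only information within a given distance. This question is our starting point.

We take local algorithms in the usual sense of rules of bounded radius with independent random labels, and we let the degree grow. For $k=o(\ln d)$ the leading order is known and does not depend on $k$. Local algorithms find independent sets of density $(1+o(1))\ln d/d$~\cite{LW}, which is half of the maximum~\cite{FL}. Rahman and Vir\'ag~\cite{RV}, following Gamarnik and Sudan~\cite{GaS}, showed that they find no larger ones. Rahman~\cite{Rahman} extended this bound to all sets of average degree $o(\ln d)$.

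The core index first enters the leading order when it is proportional to $\ln d$, and here much less is known. Alon, Kahn and Seymour~\cite{AKS} showed that a fraction $k/(d+1)$ can be spared in every $d$-regular graph. Rahman~\cite[Theorem~1.3]{Rahman} bounds the density of a locally produced set in terms of its edge density, but his upper and lower bounds do not match. The largest induced subgraphs of binomial random graphs with a given maximum or average degree are studied in~\cite{KM,FKM}, and~\cite{FKM} mentions the variant with bounded degeneracy without pursuing it. What sets this variant apart is the peeling order. Nodes at different places in the order face different constraints, and an algorithm is free to select them in an unrelated order.

\subsection{Summary of our contribution}\label{sec:summary}

Unless stated otherwise, the graph is a uniformly random $d$-regular graph on $N$ nodes. We let $N\to\infty$ first, and then $d\to\infty$ with $k/\ln d\to c\in(0,\infty)$. The fraction of spared nodes is written as $x\ln d/d$, and the aim is to find the constant $x$.

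For $\lambda,\mu\ge0$ let $g(\lambda,\mu)=\mu(1-e^{-\lambda/\mu})$, with $g(\lambda,0)=0$. For bounded measurable functions $\lambda,\mu:[0,1]\to[0,\infty)$ put
\[
\Gamma(\lambda,\mu)=\iint_{0<s<t<1}g\big(\lambda(s),\mu(t)\big)\,ds\,dt .
\]
Taking infima over the functions with $\Gamma>0$, define
\begin{equation}\label{eq:formula}
\xl(c)=\inf_{\lambda,\mu}\frac{c\int_0^1\lambda+\int_0^1\mu}{\Gamma(\lambda,\mu)},
\qquad
\xo(c)=\inf_{\lambda}\frac{c\int_0^1\lambda+1}{\Gamma(\lambda,1)} .
\end{equation}

\paragraph{The best local algorithm.}
Every $x<\xl(c)$ is achieved by a linear-time local algorithm that we call \LAY\ (Theorem~\ref{thm:alg}). It makes one pass in which each node reads the earlier decisions of its nearest neighbors, followed by one clean-up step. No local algorithm achieves any $x>\xl(c)$, even if its radius grows arbitrarily fast with $d$ (Theorem~\ref{thm:hard}). The radius may not depend on $N$.

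\paragraph{A criterion for what local algorithms can produce.}
Prescribe finitely many sets of density of order $\ln d/d$, and the number of neighbors that almost every node of one set has in each set. Theorem~\ref{thm:pattern} decides exactly when a local algorithm can produce such sets, to leading order. The test is itself a core computation, on a small weighted graph whose weights are relative entropies.

\paragraph{The minimal contagious set and the price of locality.}
The true optimum is $\xo(c)=ce^z$, where $z>0$ solves $\sinh z=z+1/c$ (Theorem~\ref{thm:opt}). The constant of \coreHD\ is $c$, and no removal rule that sees only degrees and already deleted edges does better (Theorem~\ref{thm:corehd}). For every $c$,
\[
c<1+c\le\xl(c)<\xo(c),
\]
and $\xl/\xo$ tends to $1/2$ as $c\to0$ and to $1$ as $c\to\infty$ (Proposition~\ref{prop:eval}). Thus the factor-two gap known for independent sets closes on the scale $k\asymp\ln d$. To our knowledge neither constant in~\eqref{eq:formula} was known for any $c\in(0,\infty)$.

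\medskip
Several ingredients are borrowed. The resampling argument behind Lemma~\ref{lem:key} adapts Wein's version~\cite{Wein} of the overlap argument of~\cite{GaS,RV}. The existence proof follows Frieze~\cite{Frieze} in combining a weak second moment bound with concentration. The analysis of \coreHD\ uses the exponential clocks of Janson and Luczak~\cite{JL}. Building a solution in increments goes back at least to Gamarnik and Li~\cite{GL} for dense submatrices, and a two-set phenomenon of the kind described by Theorem~\ref{thm:pattern} was found by Perkins and Wang~\cite{PW} in bipartite graphs. For spin glasses the algorithmic threshold also comes from enlarging the domain of the variational formula for the optimum~\cite{AMS}, and the matching bound uses a tree of correlated instances~\cite{HS}. Our argument needs no such tree. It uses instead that peeling a locally produced set gives another locally produced set, so that one inequality can be applied again and again.

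Section~\ref{sec:alg} analyzes the algorithm and Section~\ref{sec:hard} proves that it is optimal among local ones. Section~\ref{sec:compare} compares it with the optimum and with \coreHD. The lemmas are proved in the appendix.

\section{The analysis of the \LAY\ algorithm}\label{sec:alg}

Algorithm~\ref{alg:layers} selects the spared nodes in the order in which the cascade will trim them. The first layers are the hardest to trim, because all later layers are still present at that time. Later layers are therefore recruited among nodes with unusually few neighbors in the early ones. This resembles the principle behind \WN~\cite{SPZ}: the nodes to remove are those that support the nodes about to drop out.

\medskip
\begin{algorithm}[H]
\SetAlgoNoLine
\LinesNumbered
\KwData{A graph; $k$; integers $b_{ij}\ge0$ for $1\le i<j\le m$; probabilities $p_1,\dots,p_m$}
\KwResult{A $k$-free set $S$, whose complement is the set $\mathcal D$ of removed nodes}
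Give each node $v$ an independent uniform index $J_v\in\{1,\dots,m\}$\;
\For{$j=1,\dots,m$}{
Call $v$ eligible if $J_v=j$ and $v$ has exactly $b_{ij}$ neighbors in $B_i$ for every $i<j$\;
Form $B_j$ by keeping each eligible node independently with probability $p_j$\;
}
$S\gets\bigcup_i\{v\in B_i: v\text{ has fewer than }k\text{ neighbors in }B_i\cup\dots\cup B_m\}$\;
\caption{The \LAY\ algorithm.}\label{alg:layers}
\end{algorithm}
\medskip

Listing $S$ layer by layer gives a peeling order, so the output is $k$-free on every graph. For fixed $m$ the running time on a $d$-regular graph is $O(dN)$.

\subsection{Local sets and their mass}

Let $\G$ be the random simple $d$-regular graph on $N$ nodes. The abbreviation whp (with high probability) and the symbol $o(N)$ refer to $N\to\infty$ at fixed $d$. The symbol $o(1)$ refers to $N\to\infty$ followed by $d\to\infty$. We write
\[
L=\ln d,\qquad n=NL/d,\qquad h(w)=w\ln w-w+1,\qquad h(0)=1 .
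\]
The \emph{mass} of a set $U$ of nodes is $\|U\|=|U|/n$. A node has on average $L\|U\|$ neighbors in $U$, and there are at most $e^{(y+o(1))nL}$ sets of a given mass $y>0$.

Give the nodes independent labels, uniform in $[0,1]$. A \emph{local rule} of radius $R$ computes the output at a node as a measurable, isomorphism-invariant function of its labelled $R$-ball. The rule and $R$ may depend on $d$ and $k$, but not on $N$. Since a label can be split into countably many independent ones, we use fresh randomness freely. A \emph{local set} is a set whose indicator is given by a local rule. Its mass is defined on the infinite $d$-regular tree with root $o$, by
\[
\|S\|=(d/L)\Pr(o\in S).
\]
A local set is \emph{feasible} if whp it becomes $k$-free in $\G$ after the deletion of $o(N)$ nodes.

Whp all but $o(N)$ of the $R$-balls of $\G$ are trees. Fix such a graph and any set $U$ of its nodes. One label affects at most $d^{R+1}$ outputs, so the bounded differences inequality gives, for large $N$,
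\begin{equation}\label{eq:conc}
|S\cap U|=|U|\Pr(o\in S)+o(N)\quad\text{with probability at least }1-e^{-\sqrt N}.
\end{equation}
In particular the two notions of mass agree as $N\to\infty$.

On the tree some automorphism exchanges the two ends of any edge. Hence, for a local function $f$ of an ordered pair of neighbors,
\begin{equation}\label{eq:mtp}
\E\sum_{v\sim o}f(o,v)=\E\sum_{v\sim o}f(v,o).
\end{equation}

\subsection{Averaging over the labels}

The chance that a Poisson variable with mean $zL$ equals $\lfloor wzL\rfloor$ is $d^{-zh(w)+o(1)}$. A layer needs only a fraction $d^{-1+o(1)}$ of the nodes. Each layer therefore has a budget of one unit to spend on such deviations.

\begin{lem}\label{lem:layers}
Fix $z_1,\dots,z_m>0$ and symmetric $w_{ij}\ge0$ with $w_{ii}=1$ and $\sum_{i<j}z_ih(w_{ij})<1$ for all $j$. Let $b_{ij}=\lfloor w_{ij}z_iL\rfloor$. For large $d$ the $p_j$ can be chosen so that $\|B_j\|=z_j$ for all $j$. Moreover, for all $i,j$, conditionally on $o\in B_i$ the number of neighbors of $o$ in $B_j$, divided by $L$, tends in probability to $w_{ij}z_j$ as $d\to\infty$.
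\end{lem}
\begin{proof}
See Appendix~\ref{app:layers}.
\end{proof}

\subsection{Choosing the parameters}

The link with~\eqref{eq:formula} is the elementary identity
\begin{equation}\label{eq:legendre}
g(\lambda,\mu)=\min_{0\le w\le1}\big[\lambda w+\mu h(w)\big].
\end{equation}
For $\mu>0$ the minimum is at $w=e^{-\lambda/\mu}$. The function $\lambda$ will be the multiplier of the constraint on later neighbors, and $\mu$ that of the budget.

\begin{thm}\label{thm:alg}
Let $k/\ln d\to c\in(0,\infty)$ and $0<x<\xl(c)$. There is $m=m(c,x)$ such that, for all large $d$, Algorithm~\ref{alg:layers} with $m$ layers and suitable parameters spares at least $xN\ln d/d$ nodes of $\G$ whp. The same bound holds in expectation on every $d$-regular graph of girth greater than $2m+1$.
\end{thm}

\begin{proof}
Fix $y\in(x,\xl(c))$. We claim that for large $m$ there are $w_{ij}\in[0,1]$, $i<j$, such that
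\begin{equation}\label{eq:primal}
\frac ym\Big(1+\sum_{j>i}w_{ij}\Big)-c<0\quad\text{for all }i,
\qquad
\frac ym\sum_{i<j}h(w_{ij})-1<0\quad\text{for all }j.
\end{equation}
The left-hand sides are continuous convex functions on a cube. Suppose there is no solution. By the minimax theorem there are multipliers $\lambda_i,\mu_j\ge0$, not all zero, for which the weighted sum of these functions is nonnegative on the whole cube. Minimizing over $w$ with~\eqref{eq:legendre} gives
\[
\frac ym\sum_{i<j}g(\lambda_i,\mu_j)\ge\Big(c-\frac ym\Big)\sum_i\lambda_i+\sum_j\mu_j .
\]
View $\lambda$ and $\mu$ as step functions on $m$ equal intervals. Dividing by $m$, we obtain
\[
y\,\Gamma(\lambda,\mu)\ge\Big(1-\frac y{cm}\Big)\Big(c\int\lambda+\int\mu\Big).
\]
For $m>y/c$ the right-hand side is positive, so $y\ge(1-y/(cm))\,\xl(c)$. This is false for large $m$, which proves the claim.

The second half of~\eqref{eq:primal} lets us apply Lemma~\ref{lem:layers} with $z_i=y/m$. By the first half, a node of $B_i$ has fewer than $k$ neighbors in $B_i\cup\dots\cup B_m$ with probability $1-o(1)$. So $\|S\|=y-o(1)>x$. The rule has radius $m$, and both assertions follow.
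\end{proof}

\section{No local algorithm improves on \LAY}\label{sec:hard}

A general local algorithm may revise its decisions many times, and its output comes with no layers. We show that a budget of one unit per node is nevertheless present in every local set.

\subsection{Every local set contains ordinary nodes}

We need one estimate for the edges inside a small set. Sums over $u,v\in U$ run over ordered pairs and include the diagonal.

\begin{lem}\label{lem:poisson}
Let $U$ be a fixed set of $\phi N$ nodes with $\phi\le1/2$, and let $\theta$ be a real symmetric function on $U\times U$. With $C_d$ depending only on $d$,
\[
\E\exp\Big(\sum_{uv\in E(\G[U])}\theta_{uv}\Big)\le C_d\exp\Big(\frac d{2N}\sum_{u,v\in U}\big(e^{\theta_{uv}+4\phi}-1\big)\Big).
\]
If $\|U\|$ and $\max|\theta|$ stay bounded as $d\to\infty$, the logarithm of the right-hand side is $\frac d{2N}\sum_{u,v}(e^{\theta_{uv}}-1)+o(1)nL$.
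\end{lem}
\begin{proof}
See Appendix~\ref{app:poisson}.
\end{proof}

\begin{lem}\label{lem:key}
For all $q\in\mathbb N$, $A,C>0$ and $\epsilon\in(0,1)$ there are $\eta\in(0,1)$ and $d_0$ such that the following holds for $d\ge d_0$. Let $S_1,\dots,S_q$ be disjoint local sets, of any radius, whose masses $y_j$ satisfy $\epsilon\le\sum_jy_j\le C$. Let $a_{ij}\in[-A,A]$, and let $D_j(v)$ be the number of neighbors of $v$ in $S_j$. Call $v\in S_i$ \emph{ordinary} if
\begin{equation}\label{eq:ordinary}
\sum_j\Big[y_j\big(1-e^{-a_{ij}}\big)-a_{ij}\frac{D_j(v)}L\Big]\le1+\epsilon .
\end{equation}
Then the ordinary nodes form a local set of mass at least $\eta$.
\end{lem}
\begin{proof}
See Appendix~\ref{app:key}.
\end{proof}

The left-hand side of~\eqref{eq:ordinary} is a Chernoff exponent. If the $D_j(v)$ were independent Poisson variables with means $y_jL$, then~\eqref{eq:ordinary} would fail with probability at most $d^{-1-\epsilon}$. It is essential below that $\eta$ and $d_0$ do not depend on the rule.

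\subsection{Which patterns can be produced locally}

A \emph{pattern} consists of masses $x_1,\dots,x_q>0$ and a symmetric matrix $w_{ij}\ge0$. It is \emph{locally attainable} if, for every $\delta>0$ and all large $d$, there are disjoint local sets $S_1,\dots,S_q$ with the following two properties. Each $\|S_i\|$ is within $\delta$ of $x_i$. Outside an exceptional set of mass at most $\delta$, every $v\in S_i$ satisfies $|D_j(v)/L-w_{ij}x_j|\le\delta$ for all $j$.

Start from $I=\{1,\dots,q\}$ and repeatedly delete from $I$ any index $i$ with
\[
\sum_{j\in I}x_jh(w_{ij})\le1 .
\]
We call what remains the \emph{entropy core} of the pattern.

\begin{thm}\label{thm:pattern}
A pattern is locally attainable if and only if its entropy core is empty.
\end{thm}

\begin{proof}
Suppose the core is empty. Number the indices in the reverse order of deletion, so that $\sum_{j\le i}x_jh(w_{ij})\le1$ for all $i$. Replace each index $i$ by $M$ consecutive layers of mass $x_i/(M+1)$. Give the weight $w_{ij}$ to two distinct layers that come from $i$ and $j$. Every layer spends at most $M/(M+1)$, so Lemma~\ref{lem:layers} applies. Let $S_i$ be the union of the layers that come from $i$. The masses and the limiting normalized degrees are then correct up to $O(1/M)$, and $M$ is arbitrary.

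Now suppose the core $I$ is not empty. Since $h(w)=\sup_{a\in\mathbb R}(1-e^{-a}-aw)$, there are real numbers $a_{ij}$ and a positive $\epsilon<\min(1,\frac12\sum_{i\in I}x_i)$ with
\[
\sum_{j\in I}x_j\big(1-e^{-a_{ij}}-a_{ij}w_{ij}\big)>1+2\epsilon\qquad\text{for all }i\in I.
\]
If the pattern were attained with a small enough $\delta$, only exceptional nodes could be ordinary for the family $(S_i)_{i\in I}$. For $\delta<\eta$ this contradicts Lemma~\ref{lem:key}.
\end{proof}

For $q=1$ and $w_{11}=0$ the necessary condition is $x_1\le1$, which is the bound of~\cite{RV} on independent sets.

\subsection{Peeling a feasible set in two ways}

A feasible set need not follow any pattern, so Theorem~\ref{thm:pattern} does not bound its mass directly. We peel it twice instead. The first peeling removes nodes of low degree and bounds a weighted edge count from above. The second removes nodes of high weighted degree, much as \coreHD\ does, and bounds the same count from below. One lemma makes the first peeling local. Another shows that the two orders are best aligned as they are in \LAY.

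\begin{lem}\label{lem:order}
Let $S$ be a feasible local set and $0<x<\|S\|$. There are a local set $T\subset S$ of mass $x$ and a local function $v\mapsto s_v\in[0,1]$ with the following properties on the tree. Given $o\in T$, the position $s_o$ is uniform. Almost surely each $v\in T$ has at most $k$ neighbors $u\in T$ with $s_u\ge s_v$.
\end{lem}
\begin{proof}
See Appendix~\ref{app:order}.
\end{proof}

\begin{lem}\label{lem:rearr}
(i) The infimum defining $\xl$ is unchanged if $\lambda$ and $\mu$ are required to be positive step functions on equal intervals, with $\lambda$ nonincreasing and $\mu$ nondecreasing.

(ii) Let $\lambda,\mu$ be such functions. Let $(s,t)$ be any random point of $[0,1]^2$ with uniform marginals, and let $(s',t')$ be an independent copy. Then
\[
\tfrac12\,\E\,g\big(\lambda(s\wedge s'),\mu(t\vee t')\big)\ge\Gamma(\lambda,\mu).
\]
\end{lem}
\begin{proof}
See Appendix~\ref{app:rearr}.
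\end{proof}

\begin{thm}\label{thm:hard}
Let $k/\ln d\to c\in(0,\infty)$ and $x>\xl(c)$. For all large $d$, every feasible local set, of any radius, has mass at most $x$.
\end{thm}

\begin{proof}
Since $g(\lambda,\mu)\le\min(\lambda,\mu)$, we have $\Gamma\le\min(\int\lambda,\int\mu)$. Hence
\begin{equation}\label{eq:oneplusc}
\xl(c)\ge1+c,
\end{equation}
and in particular $x>1$. By Lemma~\ref{lem:rearr}(i), choose positive monotone functions $\lambda,\mu$, constant on the intervals $(\frac{i-1}m,\frac im]$, with
\begin{equation}\label{eq:violate}
x\,\Gamma(\lambda,\mu)>c\int\lambda+\int\mu .
\end{equation}
Write $\lambda_i$ for the value of $\lambda$ on the $i$-th interval.

Suppose that for arbitrarily large $d$ some feasible local set has mass greater than $x$. Take $T$ and $s$ from Lemma~\ref{lem:order}. From now on we work on the tree. Give $v\in T$ the type $\lceil ms_v\rceil$, and give an edge $uv$ inside $T$ the weight $\lambda(s_u\wedge s_v)$. The normalized total weight is
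\[
W=\frac d{2L^2}\,\E\Big[\one_{o\in T}\sum_{v\sim o,\,v\in T}\lambda(s_o\wedge s_v)\Big].
\]

\emph{First peeling.} Charge each edge to its end of smaller position. By~\eqref{eq:mtp} and Lemma~\ref{lem:order},
\begin{equation}\label{eq:upper}
W\le\frac kL\,x\int\lambda .
\end{equation}

\emph{Second peeling.} Fix $\epsilon\in(0,1)$. Take $\eta$ and $d_0$ from Lemma~\ref{lem:key} with $q=m$, $C=x$ and $A=\max\lambda/\min\mu$, and let $d\ge d_0$. Let $M\ge x/(\epsilon\eta)$ be a multiple of $m$. We construct decreasing local sets $T_\tau$ of mass $x\tau$, for $\tau=1,1-\frac1M,\dots$, starting from $T_1=T$.

Suppose that $T_\tau$ is given and $\tau\ge\epsilon$. Let $y_j$ be the mass of its nodes of type $j$. Apply Lemma~\ref{lem:key} to these $m$ sets with $a_{ij}=\lambda_{i\wedge j}/\mu(\tau)$. Multiplying~\eqref{eq:ordinary} by $\mu(\tau)$ shows that an ordinary node $v$ of type $i$ satisfies
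\begin{equation}\label{eq:heavy}
\frac1L\sum_{u\sim v,\,u\in T_\tau}\lambda(s_u\wedge s_v)\ge\sum_jy_j\,g\big(\lambda_{i\wedge j},\mu(\tau)\big)-(1+\epsilon)\mu(\tau).
\end{equation}
Form a batch $Q_\tau$ of mass $x/M$ by sampling the ordinary nodes independently. The sampling probability is at most $x/(M\eta)\le\epsilon$. Put $T_{\tau-1/M}=T_\tau\setminus Q_\tau$, which is again a local set. Give each $v\in Q_\tau$ an independent time $t_v$, uniform in $(\tau-\frac1M,\tau]$. Then $\mu(t_v)=\mu(\tau)$.

The construction stops at the first value $\tau_0<\epsilon$. Give the nodes of $T_{\tau_0}$ independent times uniform in $(0,\tau_0]$. Let $(s,t)$ have the law of $(s_o,t_o)$ given $o\in T$, and let $(s',t')$ be an independent copy. Both marginals are uniform.

Each edge joins $Q_\tau$ to $T_\tau\setminus Q_\tau$ for at most one $\tau$. Given $o\in Q_\tau$ and everything constructed before this batch, each neighbor of $o$ lies in $Q_\tau$ with probability at most $\epsilon$. Therefore, by~\eqref{eq:mtp},
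\[
W\ge(1-\epsilon)\sum_\tau\frac d{L^2}\,\E\Big[\one_{o\in Q_\tau}\sum_{v\sim o,\,v\in T_\tau}\lambda(s_o\wedge s_v)\Big].
\]
Insert~\eqref{eq:heavy}. The sum over $j$ there equals $x\,\E[g(\lambda(s_v\wedge s'),\mu(\tau))\one_{t'\le\tau}]$, with the expectation over $(s',t')$ only. Since $t_v\le\tau$ on $Q_\tau$, we get
\begin{align*}
\frac W{1-\epsilon}
&\ge x^2\,\E\Big[g\big(\lambda(s\wedge s'),\mu(t)\big)\one_{t'<t}\one_{t>\tau_0}\Big]-(1+\epsilon)x\int\mu\\
&\ge x^2\big(\Gamma(\lambda,\mu)-\epsilon\max\mu\big)-(1+\epsilon)x\int\mu .
\end{align*}
The second line uses $g\le\max\mu$, the symmetry between the two copies, and Lemma~\ref{lem:rearr}(ii).

Compare this with~\eqref{eq:upper}, let $d\to\infty$, and then let $\epsilon\to0$. The result is $x\Gamma(\lambda,\mu)\le c\int\lambda+\int\mu$, which contradicts~\eqref{eq:violate}.
\end{proof}

\section{\LAY\ compared with the optimum and with \coreHD}\label{sec:compare}

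\subsection{The minimal contagious set}

The second infimum in~\eqref{eq:formula} can be computed. We have $\Gamma(\lambda,1)=\int_0^1(1-s)(1-e^{-\lambda(s)})\,ds$. For $x\ge c$, pointwise maximization gives
\begin{equation}\label{eq:Phi}
\Phi_c(x):=\max_\lambda\Big[x\,\Gamma(\lambda,1)-c\int\lambda\Big]=\frac1x\int_c^xy\,h(c/y)\,dy=c\,(\sinh z-z),\qquad z=\ln\frac xc .
\end{equation}
The maximizer is the nonincreasing function $\lambda(s)=\max\{0,\ln(x(1-s)/c)\}$. The function $\Phi_c$ increases from $0$ to $\infty$, and $x\le\xo(c)$ holds exactly when $\Phi_c(x)\le1$. So $\xo(c)=ce^z$ with $\sinh z=z+1/c$.

\begin{lem}\label{lem:exist}
If $x<\xo(c)$ and $d$ is large, then whp $\G$ has a $k$-free set of mass at least $x$.
\end{lem}
\begin{proof}
See Appendix~\ref{app:exist}.
\end{proof}

\begin{thm}\label{thm:opt}
Let $k/\ln d\to c\in(0,\infty)$. Whp the minimal contagious set of $\G$ has size
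\[
N\Big(1-\big(\xo(c)+o(1)\big)\frac{\ln d}d\Big).
\]
\end{thm}

\begin{proof}
In view of Lemma~\ref{lem:exist}, it remains to exclude $k$-free sets of a fixed mass $x>\xo(c)$. By~\eqref{eq:Phi} there is a nonincreasing step function $\lambda$ on $m$ equal intervals with $x\Gamma(\lambda,1)>c\int\lambda+1$.

Take a $k$-free set of $m\lfloor xn/m\rfloor$ nodes and cut its peeling order into $m$ equal blocks. Give the weight $\lambda_{i\wedge j}$ to an edge with ends in blocks $i$ and $j$. Charging each edge to its earlier end shows that the total weight is at most $kxn\int\lambda$.

For fixed blocks, Markov's inequality and Lemma~\ref{lem:poisson} with $\theta=-\lambda_{i\wedge j}$ bound the probability of so small a weight by
\[
\exp\Big(nL\Big[cx\int\lambda-x^2\,\Gamma(\lambda,1)+o(1)\Big]\Big).
\]
There are at most $e^{(x+o(1))nL}$ choices of the blocks. For large $d$ the union bound tends to zero as $N\to\infty$.
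\end{proof}

\subsection{Rules that see only degrees}

A \emph{degree rule} deletes the nodes one at a time. If some node has current degree less than $k$, one such node is trimmed and counts as spared. Otherwise the rule moves some node to $\mathcal D$. Its choices may depend on the current degrees, on the edges deleted so far and on independent randomness. \coreHD\ is a degree rule, while \WN\ is not.

\begin{lem}\label{lem:degree}
For each $\epsilon\in(0,1]$ there is $C_\epsilon$ such that, for all $2\le k<d$, any degree rule spares whp at most $\big((1+\epsilon)^2k+C_\epsilon\big)N/d$ nodes of $\G$.
\end{lem}
\begin{proof}
See Appendix~\ref{app:degree}.
\end{proof}

\begin{thm}\label{thm:corehd}
Let $k/\ln d\to c\in(0,\infty)$. Whp the nodes spared by \coreHD\ have mass $c+o(1)$, and those spared by any given degree rule have mass at most $c+o(1)$.
\end{thm}

\begin{proof}
The upper bound is Lemma~\ref{lem:degree}. For the lower bound we use the potential of~\cite{AKS}. This is the number of nodes spared so far plus $\sum_v\min\{1,k/(d_v+1)\}$, summed over the remaining nodes with their current degrees $d_v$. Trimming does not decrease it. When all degrees are at least $k$, removing a node of maximum degree $\Delta$ loses $k/(\Delta+1)$, and each of its $\Delta$ neighbors gains at least $k/(\Delta(\Delta+1))$. So \coreHD\ spares at least $kN/(d+1)$ nodes.
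\end{proof}

\subsection{Evaluating the results}

\begin{table}[h]
\centering
\begin{tabular}{|l||c|c|c|}
\hline
 & constant & $c\to0$ & $c\to\infty$\\
\hline\hline
\coreHD & $c$ & $c$ & $c$\\
\hline
best local algorithm & $\xl(c)$ & $1+(1+o(1))\sqrt{c\ln(1/c)}$ & $c+(1+o(1))(6c^2)^{1/3}$\\
\hline
optimum & $\xo(c)$ & $2+o(1)$ & $c+(1+o(1))(6c^2)^{1/3}$\\
\hline
\end{tabular}
\caption{Fraction of spared nodes, in units of $\ln d/d$, for $k\sim c\ln d$. In this subsection $o(1)$ refers to the limit in $c$.}
\label{tbl:compare}
\end{table}

\begin{prop}\label{prop:eval}
For every $c>0$ we have $1+c\le\xl(c)<\xo(c)$. The expansions in Table~\ref{tbl:compare} hold.
\end{prop}

\begin{proof}
The first inequality is~\eqref{eq:oneplusc}. For the second, let $x=\xo(c)$, which exceeds $1$, and let $\lambda$ be the maximizer in~\eqref{eq:Phi}. Replace $\mu=1$ by $\mu=\one_{[1/x,1]}$. This lowers $\int\mu$ by $1/x$ and lowers $x\Gamma$ by at most $1/(2x)$. The ratio in~\eqref{eq:formula} therefore drops below $x$.

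The expansions of $\xo$ follow from $\sinh z=z+1/c$. Indeed $e^z\sim2/c$ as $c\to0$, and $z\sim(6/c)^{1/3}$ as $c\to\infty$.

For lower bounds on $\xl$, suppose that a function $w(s,t)\in[0,1]$, defined for $0<s<t<x$, satisfies
\begin{equation}\label{eq:cont}
\int_s^xw(s,t)\,dt\le c\quad\text{for all }s,\qquad\int_0^th(w(s,t))\,ds\le1\quad\text{for all }t.
\end{equation}
Integrating $g\le\lambda(s/x)w+\mu(t/x)h(w)$ gives $x^2\Gamma\le cx\int\lambda+x\int\mu$. Hence $x\le\xl(c)$.

For $c\to\infty$ take $x=c+\delta$ with $\delta=o(c)$. Put $w=1-(\delta-s)/c$ for $s<\delta<t$, and $w=1$ elsewhere. The first condition in~\eqref{eq:cont} holds. The second reads $\int_0^\delta h(1-y/c)\,dy\le1$, and this integral is $(1+o(1))\delta^3/(6c^2)$. The matching upper bound is $\xl<\xo$.

For $c\to0$ take $x=1+\delta$. Put $w=\omega(t-1)$ for $s<1<t$, and $w=0$ elsewhere, where $\omega(b)\in[0,1]$ solves $h(\omega)=1-b$. The second condition in~\eqref{eq:cont} holds. Since $\omega(b)\sim b/\ln(1/b)$ as $b\to0$, the first reads $(1+o(1))\delta^2/(2\ln(1/\delta))\le c$. This allows $\delta\sim\sqrt{c\ln(1/c)}$. For the upper bound put $\delta=\sqrt{c\ln(1/c)}$, $\lambda=\frac12\ln(1/c)$ and $\mu=\one_{[1-\delta,1]}$. The ratio in~\eqref{eq:formula} is then
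\[
\frac{1+\delta/2}{(1-\sqrt c)(1-\delta/2)}=1+(1+o(1))\delta .\qedhere
\]
\end{proof}

Thus for large $c$ local algorithms recover all but a vanishing part of the difference between \coreHD\ and the optimum, although they never recover all of it.

\section{Conclusion}

For random regular graphs of large degree and $k$ proportional to $\ln d$, we have found the leading order of the best performance at three levels of information: degrees only, neighborhoods of bounded radius, and the whole graph. The three constants are distinct. The last two differ only in the multiplier $\mu$ of~\eqref{eq:formula}. An optimal solution pools the entropy of all its nodes, so one multiplier suffices. A local algorithm has a separate budget at each stage, so $\mu$ becomes a function.

Our bound on algorithms concerns a radius that does not depend on $N$. It covers local scores and message passing run for a bounded number of parallel rounds. It does not cover, as it stands, fully sequential implementations such as that of \WN, which use a global priority queue and trimming cascades of unbounded depth. Whether any polynomial-time algorithm exceeds $\xl(c)$ is open. We have not treated other degree distributions or the small degrees tabulated in~\cite{SPZ}. The simplest question there is whether a local algorithm can decycle a random $4$-regular graph by removing a fraction of the nodes arbitrarily close to $1/3$.

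\appendix

\section{Proofs}

The graph $\G$ is the configuration model, a uniform pairing of $dN$ half-edges, conditioned to be simple. For fixed $d$ the probability of this condition stays bounded away from zero~\cite{JLR}. Events that hold whp in the configuration model therefore hold whp in $\G$.

\subsection{Proof of Lemma~\ref{lem:layers}}\label{app:layers}

A node deciding whether to join its layer is affected only by neighbors of smaller index. So, given $J_o\ge i$, whether a neighbor $v$ of $o$ lies in $B_i$ depends only on the labels in the branch of the tree behind $v$. Let $r_i$ be the probability of this event. We show by induction on $j$ that $p_j$ can be chosen with $\|B_j\|=z_j$, and that then $r_j=(1+O(L/d))z_jL/d$.

Given $J_o=j$, the $d$ branches are independent. Put $b=\sum_{i<j}b_{ij}$ and $r=\sum_{i<j}r_i$. By Stirling's formula, the root is eligible with probability
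\[
e_j=\frac{d!}{(d-b)!}(1-r)^{d-b}\prod_{i<j}\frac{r_i^{b_{ij}}}{b_{ij}!}=d^{-\sum_{i<j}z_ih(w_{ij})+o(1)} .
\]
Hence $p_j=mz_jL/(de_j)$ is at most $1$ for large $d$, and this choice gives $\|B_j\|=z_j$. The probability $r_j$ is computed in the same way with $d-1$ branches. This multiplies $e_j$ by $(d-b)/(d(1-r))=1+O(L/d)$, which completes the induction.

Now condition on $o\in B_i$. For $j<i$ the root has exactly $b_{ji}$ neighbors in $B_j$, as required. Condition also on which neighbors lie in $B_1,\dots,B_{i-1}$. The other $d-O(L)$ branches are then independent and identically distributed. For $j\ge i$, whether such a neighbor joins $B_j$ is a function of its own branch, because the layer of $o$ is fixed. So the number of neighbors in $B_j$ is binomial.

For $j=i$ its mean is $(1+o(1))dr_i=(1+o(1))z_iL$. For $j>i$, identity~\eqref{eq:mtp} shows that its mean is $z_jb_{ij}/z_i=w_{ij}z_jL+O(1)$. Chebyshev's inequality finishes the proof.

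\subsection{Proof of Lemma~\ref{lem:poisson}}\label{app:poisson}

It suffices to prove the bound in the configuration model, with $2$ in place of $C_d$. Put $a=d|U|$ and $b=dN$. Let $H$ be a multigraph on $U$ with $M$ edges. Let $\mathrm{sym}(H)$ be the product of the factorials of its edge multiplicities, times a factor $2$ for each loop.

At most $d^{2M}/\mathrm{sym}(H)$ sets of $M$ pairs of half-edges realize $H$. The probability that one given set of pairs is present, and that all other half-edges of $U$ are paired outside $U$, is
\[
\prod_{i=0}^{M-1}\frac1{b-2i-1}\prod_{i=0}^{a-2M-1}\Big(1-\frac{a-2M-1-i}{b-2M-2i-1}\Big)
\le(b-a)^{-M}\exp\Big(-\frac1b\binom{a-2M}2\Big).
\]
We have $\binom{a-2M}2\ge(a^2-4Ma-a)/2$, $a/b=\phi$ and $(1-\phi)^{-1}\le e^{2\phi}$. So the multigraph induced on $U$ equals $H$ with probability at most
\[
2\,e^{-d|U|^2/(2N)}\,\frac{(de^{4\phi}/N)^M}{\mathrm{sym}(H)} .
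\]
Multiply by $\exp(\sum_{uv\in E(H)}\theta_{uv})$ and sum over all multiplicities. The sum is a product of exponential series and gives the stated bound. The last assertion follows from $\phi=O(L/d)$ and $d|U|^2/N=O(nL)$.

\subsection{Proof of Lemma~\ref{lem:key}}\label{app:key}

Set
\[
\delta=\tfrac12\epsilon e^{-2A},\qquad\eta=\tfrac18\epsilon\delta,\qquad K=\big\lceil2(C+1)/(\epsilon\delta)\big\rceil .
\]
Once $N\to\infty$, all terms $o(1)$ below are bounded in terms of $d,q,A,C,\epsilon$ only. So $d_0$ will not depend on the rule.

Suppose that the ordinary nodes have mass less than $\eta$, and write $S=\bigcup_jS_j$. On a finite graph we define ordinary nodes by~\eqref{eq:ordinary} with the same numbers $y_j$. As in~\cite{Wein}, we use the rule to construct a chain of sets, and then show that $\G$ contains no such chain.

\emph{Constructing the chain.} Fix a graph in which all but $o(N)$ of the relevant balls are trees. Resample the labels one at a time, in cyclic order, for $KN$ steps. By~\eqref{eq:conc}, whp at all times each $S_j$ has mass within $1/L$ of $y_j$, and the ordinary nodes have mass at most $\eta$.

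Let $U_0$ be the set $S$ at time $\tau_0=0$. For $r=1,\dots,K$ let $\tau_r$ be the first time after $\tau_{r-1}$ at which $\|S\setminus U_{r-1}\|\ge\delta$. Denote the sets at that time by $S_j^r$ and $S^r$, and put
\[
F_r=S^r\setminus U_{r-1},\qquad U_r=U_{r-1}\cup F_r .
\]
One step changes a number of outputs that is bounded in $N$, so $\|F_r\|\le\delta+1/L$. In particular the masses of the $U_r$ are bounded.

At time $\tau_{r-1}+N$ all labels are independent of the history up to $\tau_{r-1}$. By~\eqref{eq:conc}, whp at that time
\[
\|S\cap U_{r-1}\|\le\|U_{r-1}\|\,CL/d+o(1)=o(1),
\]
and so $\|S\setminus U_{r-1}\|\ge\epsilon-o(1)>\delta$. Hence whp $\tau_r\le\tau_{r-1}+N$ for all $r\le K$, and the construction succeeds. Let $F_r'$ be the set of nodes of $F_r$ that are not ordinary at time $\tau_r$. Its mass is at least $\delta-\eta$.

\emph{Excluding the chain.} Now fix sets $U_0$, $F_r$, $F_r'$, $S_j^r$ with these inclusions and masses, and let the graph be random. There are at most $e^{(C+K\delta+o(1))nL}$ choices of $U_0,F_1,\dots,F_K$. Given these, there are at most $(2q+2)^{K|U_K|}=e^{o(1)nL}$ choices of the other sets.

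Put $\alpha^r_{uv}=-a_{ij}$ if $u\in F_r'\cap S_i^r$ and $v\in S_j^r$, and $\alpha^r_{uv}=0$ for all other ordered pairs. On $U_K$ define $\theta_{uv}=\sum_r(\alpha^r_{uv}+\alpha^r_{vu})$. At most one $r$ contributes to a given pair, namely the least $r$ with $u,v\in U_r$. Write
\[
Y=L\sum_r\sum_{i,j}|F_r'\cap S_i^r|\;y_j\big(e^{-a_{ij}}-1\big).
\]
Suppose that for every $r$ all nodes of $F_r'$ violate~\eqref{eq:ordinary} with respect to the family $(S^r_j)_j$. Summing over these nodes gives
\begin{equation}\label{eq:chainevent}
\sum_{uv\in E(\G[U_K])}\theta_{uv}\ge Y+(1+\epsilon)K(\delta-\eta)\,nL .
\end{equation}

On the other hand, use $e^{\alpha+\beta}-1=(e^\alpha-1)+(e^\beta-1)+(e^\alpha-1)(e^\beta-1)$ with $\alpha=\alpha^r_{uv}$ and $\beta=\alpha^r_{vu}$. The product term vanishes unless both nodes lie in $F_r'$, and it is at most $e^{2A}$. Therefore
\[
\frac d{2N}\sum_{u,v\in U_K}\big(e^{\theta_{uv}}-1\big)\le Y+\Big(\tfrac12Ke^{2A}\delta^2+o(1)\Big)nL .
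\]
By Lemma~\ref{lem:poisson} and Markov's inequality, the expected number of choices of sets that satisfy~\eqref{eq:chainevent} is at most $e^{\kappa nL}$, where
\[
\kappa=C+K\delta-(1+\epsilon)K(\delta-\eta)+\tfrac12Ke^{2A}\delta^2+o(1)\le C-\tfrac12K\epsilon\delta+o(1)\le-1+o(1).
\]
For large $d$ there is thus whp no chain. This contradicts the construction.

\subsection{Proof of Lemma~\ref{lem:order}}\label{app:order}

We use a standard fact: there is $\gamma_0=\gamma_0(d)>0$ such that whp every set $U$ of at most $\gamma_0N$ nodes spans at most $\frac32|U|$ edges. To see this, apply Lemma~\ref{lem:poisson} with the constant $\theta=\ln(1/(d\phi))$. The expected number of violating sets of size $\phi N\le N/d$ is at most $C_d(C'd^{3/2}\phi^{1/2})^{\phi N}$, with $C'$ an absolute constant. For small $\gamma_0$ the sum over all sizes up to $\gamma_0N$ tends to zero.

Let $S^{(0)}=S$, and let $S^{(r+1)}$ consist of the nodes of $S^{(r)}$ with more than $k$ neighbors in $S^{(r)}$. These sets are local. We claim that $\Pr(o\in S^{(r)})\to0$ as $r\to\infty$.

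Suppose instead that the limit is $\rho>0$. Choose $0<\gamma<\min(\rho,\gamma_0)/6$, and then $r$ with $\Pr(o\in S^{(r)}\setminus S^{(r+1)})<\gamma$. By feasibility, whp the deletion of $o(N)$ nodes from $S^{(r)}$ leaves a $k$-free set in $\G$. This set has more than $5\gamma N$ nodes, and at most $\gamma N$ of them have $k$ or fewer neighbors in it. Each of the others has at least two earlier neighbors in a peeling order. So the first $\lceil5\gamma N\rceil$ nodes of that order span at least $8\gamma N$ edges. This contradicts the fact above and proves the claim.

Choose $r$ with $\|S\setminus S^{(r)}\|\ge x$, and thin this set independently to a set $T$ of mass $x$. For $v\in T$ let $\xi_v$ be the largest $i$ with $v\in S^{(i)}$, plus an independent uniform number in $(0,1)$. A node $v$ has at most $k$ neighbors $u\in T$ with $\xi_u\ge\xi_v$. Let $F$ be the continuous distribution function of $\xi_o$ given $o\in T$, and put $s_v=F(\xi_v)$. These positions are uniform, and almost surely they are ordered like the $\xi_v$.

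\subsection{Proof of Lemma~\ref{lem:rearr}}\label{app:rearr}

Both partial derivatives of $g$ lie in $[0,1]$. Hence $\Gamma$ is continuous in $L^1$, and positive step functions on equal intervals suffice in~\eqref{eq:formula}. Moreover
\begin{equation}\label{eq:cake}
g(\lambda,\mu)=\int_0^\infty\!\!\int_0^\infty\one_{\lambda>\alpha}\,\one_{\mu>\beta}\;\frac\alpha{\beta^2}e^{-\alpha/\beta}\,d\beta\,d\alpha .
\end{equation}
The area of $\{(s,t):s<t,\ \lambda(s)>\alpha,\ \mu(t)>\beta\}$ does not decrease when the level set of $\lambda$ is moved to the left end of $[0,1]$ and that of $\mu$ to the right end. Sorting the values of $\lambda$ and $\mu$ therefore does not decrease $\Gamma$, and it preserves their integrals. This proves (i).

In (ii) equality holds if $s=t$ almost surely. By~\eqref{eq:cake}, it suffices to show that this coupling minimizes, for all $a,b\in[0,1]$,
\[
\Pr(s\wedge s'<a,\ t\vee t'>b)=1-(1-a)^2-b^2+\Pr(s\ge a,\ t\le b)^2 .
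\]
It does, because $\Pr(s\ge a,\,t\le b)\ge\max(b-a,0)$, with equality when $s=t$.

\subsection{Proof of Lemma~\ref{lem:exist}}\label{app:exist}

Let $c<x<\xo(c)$. Choose $0<c'<c$ with $\Phi_{c'}(x)<1$, and any $\epsilon>0$ with $\Phi_{c'}(x)\le1-3\epsilon$. We find a $k$-free set of mass at least $x-3\epsilon$. This suffices, since $x$ can be close to $\xo(c)$ and $\epsilon$ can be small.

\emph{Passing to independent edges.} Fix a set $V_0$ of $\lfloor N/L\rfloor$ nodes, and let $p=d/((1-2/L)N)$, so that $pn=(1+o(1))L$. In the configuration model, fix distinct $u,v\in V_0$ and condition on all other edge multiplicities inside $V_0$. Let $\mathcal P_j$ be the set of compatible pairings with $j$ edges $uv$.

In a pairing from $\mathcal P_{j+1}$, choose an edge $uv$ and an oriented edge $u'v'$ with both ends outside $V_0$, and replace them by $uu'$ and $vv'$. There are at least $(1-2/L)dN$ choices. The result lies in $\mathcal P_j$, and each element of $\mathcal P_j$ arises in at most $d^2$ ways. So $|\mathcal P_{j+1}|\le p|\mathcal P_j|$.

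Summing over $j$, the conditional probability that $u$ and $v$ are adjacent is at most $p$. By revealing the pairs one at a time, we can embed the simple graph underlying the model on $V_0$ in a binomial random graph $\mathcal H$ on $V_0$ with edge probability $p$. It is enough to find the set in $\mathcal H$.

\emph{Planting.} Let $b=\lceil xn\rceil$. Take disjoint sets $V_1,\dots,V_b\subset V_0$, each of size $\nu=\lfloor|V_0|/b\rfloor=d^{1-o(1)}$. Put $w_j=\min(1,c'n/j)$.

For $B=(v_1,\dots,v_b)\in V_1\times\dots\times V_b$, let $\Pr_B$ be the law in which the pair $v_iv_j$, $i<j$, has edge probability $w_jp$ and all other pairs are unchanged. Its density $\Lambda_B$ with respect to the law of $\mathcal H$ is a product over pairs. For $I\subset\{1,\dots,b\}$ let $\Lambda_{B,I}$ be the part of the product with $i,j\in I$. Call $B$ \emph{good} if
\begin{itemize}
\item[(a)] at most $\epsilon n$ of the nodes $v_j$ have $k$ or more neighbors among $v_1,\dots,v_{j-1}$, and
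\item[(b)] $\Lambda_{B,I}\le d^{(1-\epsilon)|I|}$ for every $I$.
\end{itemize}
Deleting the exceptional nodes in (a) leaves a $k$-free set, which is peeled in decreasing order of $j$.

We claim that $\Pr_B(B\text{ is good})\to1$ as $N\to\infty$, for large $d$. The numbers of neighbors in (a) are independent binomial variables with means at most $(c'+o(1))L$. Each reaches $k$ with probability $o(1)$, so (a) holds whp.

For (b), write $\xi_{ij}$ for the edge indicators. Then
\begin{equation}\label{eq:LR}
\ln\Lambda_{B,I}\le\sum_{i<j\text{ in }I}\Big[\xi_{ij}\ln w_j+\frac{(1-w_j)p}{1-p}\Big].
\end{equation}
For $|I|\le n$ this is at most $(\frac12+o(1))L|I|$, which is enough because $\epsilon\le1/3$.

Let $|I|=r>n$. The mean of the right-hand side of~\eqref{eq:LR} under $\Pr_B$ is $p\sum_{i<j\text{ in }I}h(w_j)+o(N)$. Since $h(w_j)$ is nondecreasing in $j$, this sum is largest when $I$ consists of the last $r$ indices. In that case $j$ has fewer than $j-b+r\le jr/b$ predecessors in $I$. So the mean is at most
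\[
\frac{pr}b\sum_{j\le b}j\,h(w_j)+o(N)=\big(\Phi_{c'}(x)+o(1)\big)Lr\le(1-2\epsilon)Lr .
\]
The summands in~\eqref{eq:LR} are independent and bounded uniformly in $d$, and their total variance is $O(nL)$. By Bernstein's inequality, the sum exceeds its mean by $\epsilon nL$ with probability $e^{-\Omega(nL)}$. There are only $2^b=e^{O(n)}$ sets $I$, and the claim follows.

\emph{Second moment.} Let $Z=\nu^{-b}\sum_B\Lambda_B\one_{B\text{ good}}$. By the claim, $\E Z\ge1/2$ for large $N$. Suppose that $B$ and $B'$ agree exactly on $I$. Then $\Lambda_B/\Lambda_{B,I}$ and $\Lambda_{B'}$ involve disjoint pairs and have mean one. By (b),
\[
\E\big[\Lambda_B\Lambda_{B'}\one_{B\text{ good}}\big]\le d^{(1-\epsilon)|I|}.
\]
Averaging over $B$ and $B'$ gives $\E Z^2\le(1+d^{1-\epsilon}/\nu)^b=e^{o(1)n}$. Let $X$ be the size of the largest $k$-free set of $\mathcal H$, and let $s=\lfloor(x-\epsilon)n\rfloor$. By the Cauchy--Schwarz inequality,
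\[
\Pr(X\ge s)\ge\Pr(Z>0)\ge e^{-o(1)n}.
\]

\emph{Concentration.} We use Talagrand's inequality in the following form~\cite{AS}. Suppose that a function $X$ of independent coordinates changes by at most $1$ when one coordinate changes, and that $X\ge s$ can always be certified by $s$ coordinates. Then $\Pr(X\le s-t\sqrt s)\Pr(X\ge s)\le e^{-t^2/4}$ for $t>0$.

Our $X$ qualifies, with one coordinate per node that lists its edges to the nodes of smaller number. Taking $t\sqrt s=\epsilon n$ gives
\[
\Pr(X\le s-\epsilon n)\le\exp\Big(-\frac{\epsilon^2n}{4x}+o(1)n\Big).
\]
For large $d$ this tends to zero as $N\to\infty$.

\subsection{Proof of Lemma~\ref{lem:degree}}\label{app:degree}

We may assume $(1+\epsilon)k<d$, since otherwise the bound is trivial. Run the rule on the configuration model with the clocks of~\cite{JL}. Every half-edge has an independent exponential lifetime of mean one. When a node is selected, for trimming or for $\mathcal D$, its living half-edges are killed one at a time. After each kill we wait for the next living half-edge to die spontaneously, and we pair the two. This generates a uniform pairing.

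The number of living half-edges starts at $dN-1$ and drops by two at a rate equal to its current value. At a fixed time $\tau$ it is therefore $dNe^{-2\tau}+o(N)$ whp. Let $X_v(\tau)$ be the number of half-edges of $v$ whose lifetime exceeds $\tau$. As long as $v$ has not been selected, this is its number of living half-edges. It is then also the current degree of $v$ whenever the rule makes a choice.

Define
\[
\ell_i=\min\{2^i(1+\epsilon)k,\,d\},\qquad\tau_i=\ln\frac d{\ell_i},\qquad\beta_i=1-\frac\epsilon{(1+\epsilon)(i+1)}
\]
for $0\le i\le I$, where $I$ is the first index with $\ell_I=d$. Then $0=\tau_I<\dots<\tau_0$, $\frac12\le\beta_i<1$ and $\beta_i\ell_i\ge\beta_0\ell_0=k$. At time $\tau_i$ there are $\ell_i^2N/d+o(N)$ living half-edges. Call $v$ \emph{low at $i$} if $X_v(\tau_i)<\beta_i\ell_i$. No node is low at $I$.

At time $\tau_0$, at most $(1+\epsilon)^2kN/d+o(N)$ unselected nodes have $X_v\ge k$. Consider any other spared node. Either it is unselected at $\tau_0$ and low at $0$, or it was selected for trimming at a time in some interval $(\tau_{i+1},\tau_i]$, and then it is low at $i$. Let $j<I$ be the largest index at which it is low. In both cases it is unselected at time $\tau_{j+1}$, not low at $j+1$, and low at $j$. It remains to count such nodes for each $j$.

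By the count of half-edges, at most $2\ell_{j+1}N/d+o(N)\le4\ell_jN/d+o(N)$ nodes are unselected at $\tau_{j+1}$ and not low at $j+1$. Given the history up to $\tau_{j+1}$, their values $X_v(\tau_j)$ are independent binomial variables with means at least $\beta_{j+1}\ell_j$. We have $\beta_{j+1}-\beta_j\ge\epsilon/(2(j+2)^2)$. By Chernoff's bound, each of these nodes is low at $j$ with probability at most $\exp(-\epsilon^2\ell_j/(8(j+2)^4))$.

Using $e^{-y}\le2/y^2$ and $\ell_j\ge2^j$ for $j<I$, the total number of these nodes is whp at most
\[
\frac Nd\sum_{j<I}4\ell_j\exp\Big(-\frac{\epsilon^2\ell_j}{8(j+2)^4}\Big)+o(N)
\le\frac Nd\sum_{j\ge0}\frac{512\,(j+2)^8}{\epsilon^4\,2^j}+o(N).
\]
The last series converges, and we may take $C_\epsilon$ to be its sum plus one.

\end{document}
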